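# How Much of the Reward Table Does a Correlated Age-of-Information Bandit Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends updates over one of $K$ channels whose outcomes are binary functions of a hidden state with at most $n$ values. Existing schedulers for this system see the table of functions only through pairwise pseudo-rewards. We ask how much of the table any scheduler needs, and compare schedulers by the coefficient of $\log T$ in their Age-of-Information (AoI) regret as $T\to\infty$. We consider instances with success probabilities in $[1/4,3/4]$ and a unique best channel, neither outcome of which rules out the success of another channel. On these instances, knowing the table improves the coefficient by a factor of at most $O(K)$.

We prove that this gain does not survive compression. If $K\ll n=2^{o(K)}$, a deterministic summary needs $(1-o(1))nK$ bits, the size of the raw table, to avoid losing a factor $\Omega(K)$ in the worst case. We also determine the value of knowing the possible joint outcomes of every $r$ channels. For $K\ge256$, $n\ge K^2$, $r\le K/8$ and gaps of at least $\gamma$, where $\gamma\le1/50$, the optimal worst-case loss factor is $\Theta\big(1+K\min\{1,\log n/(\gamma r)\}^2\big)$.

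## I. Introduction

Wireless channels often fail together, for example when one obstacle blocks all of them. Juneja, Fatale and Moharir [1] model this with a hidden state $X$, drawn afresh in each time slot. Channel $k$ succeeds when $Y_k(X)=1$. The functions $Y_k$ are known, and the distribution of $X$ is not. The scheduler tries to keep the AoI, the time since the last delivered update, close to that of the best channel.

The policies studied in [1], Correlated UCB (CUCB) and Correlated Thompson Sampling (CTS), have AoI regret $O(C\log T)+O(1)$, where $C$ counts the competitive channels. The growth in $T$ is optimal when some channel is strictly competitive. What can still be improved is the coefficient of $\log T$.

These policies use little of the model. Their only input is the list of pseudo-rewards, which takes at most $2K^2$ bits, whereas a table with $n$ states takes $nK$ bits. The authors of [1] propose determining the functions once and reusing them at installations with different distributions of $X$. This raises the question of what must be handed to those installations. Pairwise information could be replaced by information on larger groups of channels, or by a better short description of the table. We show how far either change can go.

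### A. Our Contributions

All results concern the coefficient of $\log T$ on the instances described in the abstract, which we call *regular*. The *ratio* of a summary is its worst-case loss factor against a scheduler that knows the table (formally defined in Section II).

*The range of possible gains:* The whole table gives ratio $O(1)$, and no information at all gives ratio $O(K)$ (Theorem 1).

*Lower bound for every summary:* For $K\ll n=2^{o(K)}$, a deterministic summary has ratio $\Omega(K)$ unless it has $(1-o(1))nK$ bits. A randomized summary that saves any fixed fraction of the $nK$ bits also has ratio $\Omega(K)$. When all gaps are at least $1/50$ and $4K\le n\le2^{K/5}$, ratio $o(K)$ still requires $\Omega(n)$ bits (Theorem 2).

*Matching bounds for higher-order pseudo-rewards:* For $K\ge256$, $n\ge K^2$, $r\le K/8$ and $\gamma\le1/50$, we find the optimal ratio of order-$r$ pseudo-rewards up to absolute constants, jointly in all four parameters (Theorem 3).

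### B. Related Work

AoI regret was introduced in [2]. The latent-state model and pseudo-rewards come from [3], [4]. For structured bandits with fully known structure, the optimal coefficient of $\log T$ is given by the program of Graves and Lai [5], which extends [6]. It is attained, under various conditions, in [7], [8], [9]. Parts (a) and (b) of Theorem 1 adapt this theory to AoI, and our policy follows the test-then-commit design of [9].

It is known that optimistic policies can be far from the optimal coefficient because they neglect informative sub-optimal arms [10], [11]. Our instances also contain such arms. Our lower bounds, however, restrict only the information given to the policy.

The closest work we know is [12], which studies instance-dependent regret in linear bandits when the learner holds a set of candidate representations. There too, the learner must guard against the alternatives of every candidate. Here the candidate sets are chosen as favorably as possible by an encoder who sees the table. The trade-off between bits and regret in [13] concerns Bayesian regret, rather than descriptions of the model class.

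Our counting argument is the one behind the one-way index problem [14]. Rows made of an address and a payload appear in lower bounds for database sketches [15]. Lemma 7 rests on the classical comparison of integral and fractional covers [16].

## II. Setting

### A. Correlated Bandit Model

A state $x$ matters only through its *pattern* $(Y_1(x),\dots,Y_K(x))$. A *table* is therefore a nonempty set $\mathcal Y\subseteq\{0,1\}^K$ of at most $n$ patterns. States are i.i.d. over time with an arbitrary unknown distribution, so the vector $\mu$ of success probabilities can be any point of the convex hull $P(\mathcal Y)$. An *instance* is a pair $(\mathcal Y,\mu)$ with $\mu\in P(\mathcal Y)$.

In slot $t$ the scheduler picks a channel $k_t$ and sees only whether it succeeds. The law of its observations thus depends on the instance only through $\mu$. We write $k^*$ for the best channel, $\mu^*$ for its mean, $\Delta_k=\mu^*-\mu_k$, and $\Delta_{\min}=\min_{k\ne k^*}\Delta_k$. The pseudo-rewards of [1] are
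$$s_{\ell,k}(b)=\max\{y_\ell:\ y\in\mathcal Y,\ y_k=b\}.$$

**Definition 1 (Regular and separated instances).** An instance is *regular* if $\mu\in[1/4,3/4]^K$, the best channel is unique, and $s_{k,k^*}(0)=s_{k,k^*}(1)=1$ for all $k\ne k^*$. It is *$\gamma$-separated* if, in addition, $\Delta_{\min}\ge\gamma$.

The condition on pseudo-rewards implies that every sub-optimal channel is strictly competitive in the sense of [1]. For $\mu^*\in[1/2,3/4]$ the two are equivalent.

### B. The AoI Regret Metric

The age starts at $a(1)=1$. It returns to $1$ after a success and grows by one after a failure. Let $a^*(t)$ be the age when $k^*$ is always used. The AoI regret is
$$R(T)=\sum_{t=1}^T\mathbb E[a(t)-a^*(t)].$$
Subtracting $T/\mu^*$ instead, as in [1], changes it by $O(1)$. A policy is *consistent* for $\mathcal Y$ if $R(T)=o(T^\alpha)$ for all $\alpha>0$ and all $\mu\in P(\mathcal Y)$ with positive coordinates.

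Let $\mathrm{kl}$ be the Bernoulli KL divergence. Logarithms are natural unless marked, and $0\cdot\infty=0$. For compact $Q\subseteq[0,1]^K$, define
$$\mathrm{Alt}(Q,\mu)=\Big\{\lambda\in Q:\ \lambda_{k^*}=\mu^*,\ \max_{k\ne k^*}\lambda_k\ge\mu^*\Big\}.$$
Weights $\eta_k\ge0$, $k\neq k^*$, are *feasible* for $Q$ if $\sum_{k\ne k^*}\eta_k\,\mathrm{kl}(\mu_k,\lambda_k)\ge1$ for all $\lambda\in\mathrm{Alt}(Q,\mu)$. Their *cost* is $\sum_{k\neq k^*}\eta_k\Delta_k$. The Graves–Lai constant $G(Q,\mu)$ is the infimum of the feasible costs. We abbreviate $G(\mathcal Y,\mu)=G(P(\mathcal Y),\mu)$.

### C. Summaries of the Table

**Definition 2 (Scheme and ratio).** A *scheme* maps each table to a summary, and each summary to a policy. Its *ratio* on a class of instances is the supremum over the class of
$$\limsup_{T\to\infty}\frac{R(T)}{G(\mathcal Y,\mu)\log T}.$$
A *$B$-bit scheme* uses at most $2^B$ summaries. A *randomized* $B$-bit scheme draws one of finitely many $B$-bit schemes using a seed independent of the instance, and its regret is averaged over the seed.

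In every scheme, the policy may randomize, use the current age, know $K,n,\gamma$, and compute without limit.

**Definition 3 (Order-$r$ pseudo-rewards).** The order-$r$ summary lists, for each set of at most $r$ channels, the restrictions of the patterns of $\mathcal Y$ to that set. An *order-$r$ scheme* is a scheme that uses this summary.

The order-2 summary determines every $s_{\ell,k}$. Hence CUCB, CTS and their AoI-aware variants are order-2 schemes.

**Example 1.** Let $K\ge9$. Channel 1 is unconstrained. The others share a line of sight: either all of them fail, or at least three quarters of them work. Let $\mu_1=3/4$ and $\mu_k=3/8$ for $k\ge2$. For some $\lambda_k$ with $k\ge2$ to reach $3/4$, the average of $\lambda_2,\dots,\lambda_K$ must reach $9/16$. By Pinsker's inequality, $\eta_k=15/(K-1)$ is feasible, so $G(\mathcal Y,\mu)<6$. Yet all pseudo-rewards equal one, as they do for the table $\{0,1\}^K$, whose constant exceeds $K-1$.

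## III. Main Results and Discussion

All constants hidden in $O$, $\Omega$ and $\Theta$ in the theorems are absolute. We first justify the benchmark and record the two extremes.

**Theorem 1 (The whole table and no table).** *On regular instances:*

*(a) Every policy consistent for $\mathcal Y$ has $\liminf_T R(T)/\log T\ge G(\mathcal Y,\mu)$.*

*(b) There is an $nK$-bit scheme with consistent policies and ratio $O(1)$.*

*(c) There is a $0$-bit scheme with a consistent policy and ratio $O(K)$.*

### A. Lower Bound for Arbitrary Summaries

**Theorem 2 (The table cannot be compressed).** *Let $K\ge256$, $4K\le n\le2^{K/5}$, $0<\gamma\le1/50$, and*
$$B_0=(n-2K-4\sqrt n)\,\min\Big\{K-2\log_2n-12,\ \frac1{16\gamma}\Big\}.$$
*On $\gamma$-separated instances:*

*(a) Every $B$-bit scheme with $B<B_0$ has ratio $\Omega(K)$.*

*(b) For $0<\varepsilon\le1$, every randomized $B$-bit scheme with $B\le(1-\varepsilon)B_0$ has ratio $\Omega(\varepsilon^2K)$.*

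If $\gamma=1/(16K)$, $n/K\to\infty$ and $\log n=o(K)$, then $B_0=(1-o(1))nK$.

### B. Matching Bounds for Order-$r$ Pseudo-Rewards

**Theorem 3 (The value of order $r$).** *Let $K\ge256$, $n\ge K^2$, $2\le r\le K/8$ and $0<\gamma\le1/50$. The optimal ratio of an order-$r$ scheme on $\gamma$-separated instances is*
$$\Theta\Big(1+K\min\Big\{1,\frac{\log n}{\gamma r}\Big\}^2\Big).$$
*The upper bound is attained with consistent policies.*

### C. Discussion of Implications

For $K\ll n=2^{o(K)}$, Theorems 1 and 2 give a sharp threshold on regular instances. The optimal ratio stays at $\Theta(K)$ from zero bits up to $(1-o(1))nK$ bits, and it is $O(1)$ at $nK$ bits. For large $K$, a summary 99% as long as the table therefore has a worst-case guarantee of the same order as no summary. With $\gamma=1/50$ and $n=\lfloor2^{K/5}\rfloor$, ratio $o(K)$ requires $2^{\Omega(K)}$ bits.

Theorem 3 has two thresholds within its range. Orders up to $(\log n)/\gamma$ improve the worst case by at most a constant factor. Order $\Theta(\sqrt K(\log n)/\gamma)$ is necessary and sufficient for a constant ratio.

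The scheduler cannot make up for the missing information by learning. It can estimate $\mu$ accurately at cost $o(\log T)$. The logarithmic cost is the cost of excluding other mean vectors, and this depends on which patterns are impossible. In the proof of Theorem 3, the two confusable tables differ in a single pattern.

## IV. Proofs

We use the standard bounds
$$2(x-y)^2\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}.\tag{1}$$
Let $N_k(T)$ count the uses of channel $k$ in $T$ slots. Let $\bar R(T)=\sum_k\Delta_k\mathbb E N_k(T)$ be the ordinary regret.

### A. Proof of Theorem 1

The *repeating version* of a policy uses each chosen channel until it succeeds. It reports only the first outcome of each such run to the original policy.

**Lemma 1.** *Every policy has $R(T)\ge\bar R(T-1)$. If $\mu_{\min}=\min_k\mu_k>0$, the repeating version has AoI regret at most $\bar R(T)/\mu_{\min}^3$, where $\bar R$ refers to the original policy.*

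*Proof.* Let $e_t=\mathbb E[a(t)-a^*(t)]$. Since $\mathbb E a(t+1)=1+\mathbb E[a(t)(1-\mu_{k_t})]$,
$$e_1=0,\qquad e_{t+1}=(1-\mu^*)e_t+\mathbb E[a(t)\Delta_{k_t}].$$
As $a(t)\ge1$, this gives
$$\bar R(T-1)\le R(T)\le\frac1{\mu^*}\sum_{t<T}\mathbb E[a(t)\Delta_{k_t}].$$
In the repeating version every run starts at age 1. The ages in a run on channel $k$ have expected sum $\sum_{i\ge1}i(1-\mu_k)^{i-1}=\mu_k^{-2}$. The first $T$ runs cover the first $T$ slots, and the original policy sees an ordinary bandit with means $\mu$. ∎

**Lemma 2 (Change of measure [6], [17]).** *Let $k^*$ be uniquely best under $\mu$ and sub-optimal under $\lambda$. If a policy has $R(T)=o(T^\alpha)$ for all $\alpha>0$ under both, then*
$$\liminf_T\frac1{\log T}\sum_k\mathbb E_\mu N_k(T)\,\mathrm{kl}(\mu_k,\lambda_k)\ge1.$$

*Proof.* By Lemma 1 and Markov's inequality,
$$\mathbb P_\mu(N_{k^*}(T)\le T/2)+\mathbb P_\lambda(N_{k^*}(T)>T/2)\le T^{-1+o(1)}.$$
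By the Bretagnolle–Huber inequality and the divergence decomposition, the left side is at least $\frac12\exp\big(-\sum_k\mathbb E_\mu N_k(T)\,\mathrm{kl}(\mu_k,\lambda_k)\big)$. ∎

**Lemma 3.** *Let $Q$ be compact. Algorithm 1 in the appendix has $\bar R(T)=O(\log^{9/8}T)$ for each $\mu\in Q$. If also $\mu\in[1/4,3/4]^K$ has a unique best channel, then $\limsup_T\bar R(T)/\log T\le16\,G(Q,\mu)$.*

*Proof.* Consider an epoch of length $e^L$, and let $L\to\infty$ with the instance fixed. Condition on Steps 1 and 2. Each possible value $x$ of $\bar\mu$ has probability at most $\exp(-\sum_k\tau_k\mathrm{kl}(x_k,\mu_k))$. If $b$ is sub-optimal, then $\mu\in Q_b$, so the algorithm commits with probability at most $\prod_k(\tau_k+1)e^{-2L}$. Wrong commitments thus cost $o(1)$. Steps 1–3 last $O(L^{9/8})$ slots, and UCB costs $O(L)$. Summing over epochs proves the first claim.

For $x\in[1/5,4/5]$ and $y\in(0,1)$ we have $\mathrm{kl}(x,y)\ge\frac15|\log\frac y{1-y}|-\log2$. It follows that $|\partial_x\mathrm{kl}(x,y)|\le5(1+\mathrm{kl}(x,y))$. Hence, for $x,x'\in[1/5,4/5]$ and all $y\in[0,1]$,
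$$1+\mathrm{kl}(x',y)\ge e^{-5|x-x'|}(1+\mathrm{kl}(x,y)).\tag{2}$$

Let $E$ be the event that all empirical means computed in Steps 1 and 3 are within $L^{-1/6}$ of the true means. Each uses at least $\sqrt L$ samples, so Hoeffding's inequality gives $\mathbb P(E^c)\le4Ke^{-2L^{1/6}}$. Exploration and UCB on $E^c$ therefore cost $o(1)$.

On $E$, we have $b=k^*$ for large $L$. Consider the sum $\sum_k\eta_k\mathrm{kl}(x_k,\lambda_k)$ with $\eta\in[0,L^{1/8}]^K$. By (2), a constant lower bound on this sum at one of $x=\mu,\hat\mu,\bar\mu$ holds at the other two up to $o(1)$, uniformly in $\eta$ and $\lambda$.

Fix $\delta>0$ and strictly positive feasible weights $\eta^\circ$ of cost at most $G(Q,\mu)+\delta$. We can choose a finite $\eta^\circ_{k^*}>0$ such that
$$\sum_{k=1}^K\eta^\circ_k\,\mathrm{kl}(\mu_k,\lambda_k)\ge4/5\qquad\text{for all }\lambda\in Q_{k^*}.$$
Otherwise, let $\eta^\circ_{k^*}\to\infty$ and take a limit point of violating vectors. It lies in $\mathrm{Alt}(Q,\mu)$ and, by lower semicontinuity, contradicts feasibility.

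So on $E$ and for large $L$, the vector $4\eta^\circ$ satisfies the constraints of Step 2. Estimated and true costs differ by $o(1)$. The chosen $\eta$ therefore has cost at most $4G(Q,\mu)+4\delta+o(1)$. The sum tested in Step 4 is at least $(3-o(1))L$, so the algorithm commits. As $\delta$ is arbitrary, the epoch costs at most $(4G(Q,\mu)+o(1))L$. For $T>4$, the values of $L$ over the epochs begun by time $T$ sum to at most $4\log T$. ∎

Fix a regular instance. For each $k\ne k^*$, the table has two patterns in which $k$ works, one with $k^*$ working and one with $k^*$ failing. Mixing them gives, for every $s\in[0,1]$, a point
$$v^k(s)\in P(\mathcal Y)\quad\text{with}\quad v^k(s)_{k^*}=s,\quad v^k(s)_k=1.\tag{3}$$

**Lemma 4.** *For a regular instance and any compact $Q$,*
$$G(Q,\mu)\le\frac K{2\Delta_{\min}}\le60K\,G(\mathcal Y,\mu).$$

*Proof.* By (1), the weights $1/(2\Delta_k^2)$ are feasible for $Q$. This gives the first inequality.

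Choose $k$ with $\Delta_k=\Delta_{\min}$ and put $t=\Delta_k/(1-\mu_k)$. Then $t\le4\Delta_{\min}$ and $1-t\ge1/3$. The point $\lambda=(1-t)\mu+t\,v^k(\mu^*)$ lies in $\mathrm{Alt}(P(\mathcal Y),\mu)$. Its coordinates lie in $[1/12,11/12]$ and within $3\Delta_{\min}$ of those of $\mu$. By (1), $\mathrm{kl}(\mu_j,\lambda_j)\le120\Delta_{\min}^2$ for all $j$. Feasible weights for $P(\mathcal Y)$ therefore sum to at least $1/(120\Delta_{\min}^2)$, and cost at least $1/(120\Delta_{\min})$. ∎

*Proof of Theorem 1.* For (a), by Lemma 1 it suffices to bound $\liminf\bar R(T)/\log T$, which we may assume finite. Pass to a subsequence attaining it along which $\mathbb E N_k(T)/\log T\to\eta_k$ for all $k\ne k^*$. We show that $\eta$ is feasible.

Let $\lambda\in\mathrm{Alt}(P(\mathcal Y),\mu)$ have $\lambda_k\ge\mu^*$ with $k\neq k^*$, and put $w=\frac14\mu+\frac34v^k(\mu^*)$. Then $w\in(0,1)^K$, $w_{k^*}=\mu^*$ and $w_k>\mu^*$. Apply Lemma 2 to $(1-s)\lambda+sw$, use convexity of $\mathrm{kl}$, and let $s\downarrow0$. This gives $\sum_{j\ne k^*}\eta_j\mathrm{kl}(\mu_j,\lambda_j)\ge1$.

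For (b) and (c), use the repeating version of Algorithm 1 with a set $Q\supseteq P(\mathcal Y)$. By Lemmas 1 and 3 it is consistent, and on regular instances
$$\limsup_T R(T)/\log T\le1024\,G(Q,\mu).\tag{4}$$
For (b), take $Q=P(\mathcal Y)$. For (c), take $Q=[0,1]^K$ and apply Lemma 4. ∎

### B. Lemmas for the Lower Bounds

The first lemma shows that regret is small when the table is known.

**Lemma 5.** *Let $\theta_k\ge0$. If $\sum_{k\ne k^*}\theta_k|\lambda_k-\mu_k|\ge\gamma$ for all $\lambda\in\mathrm{Alt}(P(\mathcal Y),\mu)$, then*
$$G(\mathcal Y,\mu)\le\frac{V^2}{2\gamma^2},\qquad\text{where }V=\sum_{k\ne k^*}\theta_k\sqrt{\Delta_k}.$$

*Proof.* By Cauchy–Schwarz, $\gamma^2\le V\sum_{k\neq k^*}\theta_k(\lambda_k-\mu_k)^2/\sqrt{\Delta_k}$. By (1), the weights $\eta_k=V\theta_k/(2\gamma^2\sqrt{\Delta_k})$ are feasible. Their cost is $V^2/(2\gamma^2)$. ∎

Both constructions share the following frame. Channel 1 will be the best channel, channel 2 a reference, and channel 3 a guard that reveals attempts to raise other channels. For $k\ge3$ write $d_k(\lambda)=\lambda_k-\lambda_2$.

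For nonempty $D\subseteq\{3,\dots,K\}$, define two *signed patterns*. In $[+D]$ exactly the channels of $D$ work. In $[-D]$ exactly the channels of $D$ fail. Thus $d_k([\pm D])=\pm\mathbb 1\{k\in D\}$.

There are also four *plain patterns*: all work, all fail, only channel 1 works, and only channel 1 fails. They have $d=0$.

For $W\subseteq\{4,\dots,K\}$, the *base* $\mathcal B(W)$ consists of the plain patterns together with $[-\{k\}]$ and $[+\{3,k\}]$ for all $k\in W$. It has at most $2K$ patterns.

A *load* on a table containing the base assigns nonnegative masses, with total at most $1/4$, to its signed patterns. Let $p_+$ and $p_-$ be the totals of each sign. Complete the load to a distribution by placing $\gamma$ on "only channel 1 works", $\frac12-p_-$ on "all work", and $\frac12-p_+-\gamma$ on "all fail". The mean vector $\lambda$ *generated* by the load lies in $[1/4,3/4]^K$ and has
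$$\lambda_1=\tfrac12+\gamma,\qquad\lambda_2=\tfrac12,\qquad\lambda_k=\tfrac12+d_k\quad(k\ge3).$$
Here $d_k$ is the signed total mass of the patterns $[\pm D]$ with $k\in D$. We write $\mu^{(k)}$ for the vector $\mu$ with coordinate $k$ reset to $\frac12+2\gamma$.

**Lemma 6.** *Let $\mathcal Y$ and $\mathcal Y'$ contain $\mathcal B(W)$, and let $\gamma\le1/50$. Let $\mu$ be generated by a load on $\mathcal Y$, with $d_k(\mu)\le0$ for all $k\ge3$ and $d_k(\mu)\ge-2\gamma$ for $k\in W$. Suppose that $\mu^{(k)}$ is generated by a load on $\mathcal Y'$ for at least $K/4$ channels $k\in W$.*

*Then $(\mathcal Y,\mu)$ and these instances $(\mathcal Y',\mu^{(k)})$ are $\gamma$-separated. A policy with regret $O(\log T)$ on all of them satisfies, under $\mu$,*
$$\liminf_T\frac{R(T)}{\log T}\ge\frac K{280\gamma}.$$

*Proof.* Channel 1 is best under $\mu$ and channel $k$ is best under $\mu^{(k)}$, each by at least $\gamma$. The pseudo-reward condition holds because of "all work", together with "only channel 1 fails" or $[-\{k\}]$, respectively.

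The vectors $\mu$ and $\mu^{(k)}$ differ only in coordinate $k$, and by at most $4\gamma$. By (1), the divergence there is at most $70\gamma^2$. Lemma 2 gives $\liminf\mathbb E_\mu N_k(T)/\log T\ge1/(70\gamma^2)$. Multiply by $\Delta_k\ge\gamma$, sum over these channels, and apply Lemma 1. ∎

### C. Proof of Theorem 2

We build tables with many free bits. For each bit there is a mean vector at which that bit alone decides whether $\Omega(K)$ channels must be explored separately.

**Addresses.** Put $\nu=\lceil\sqrt n\rceil$ and $u=2\lceil\log_2\nu\rceil$, so that $10\le u\le\log_2n+4$. A set of size $u$ has $\nu$ subsets of size $u/2$ such that
$$|S'\setminus S|\ge u/100\quad\text{whenever }S\ne S'.\tag{5}$$
To see this, choose them greedily. Let $h$ denote binary entropy in bits. There are at least $2^u/(u+1)$ candidates. Each choice excludes at most $2^{h(1/50)u}\le2^{0.15u}$ of them, and $2^{0.85u}/(u+1)\ge2^{u/2}\ge\nu$.

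Take disjoint blocks $A_1,A_2\subseteq\{4,\dots,K\}$ of size $u$, each carrying such a family. Let $A=A_1\cup A_2$ and $W=\{4,\dots,K\}\setminus A$. Then
$$|W|\ge K-2\log_2n-11\ge K/2.$$
Put $M=n-2K-2\nu$. Since $M\le\nu^2$, we can give the indices $a\in[M]$ distinct *addresses* $S_a=S_a^1\cup S_a^2$, where $S_a^i$ belongs to the family on $A_i$.

**Tables.** Fix $J\subseteq W$ of size $m=\min\{|W|,\lfloor1/(8\gamma)\rfloor-1\}$. A *labeling* $F$ assigns to each $a\in[M]$ a set $F_a\subseteq J$ with $|F_a|\le m/2$. There are at least $2^{M(m-1)}$ labelings. Since $\lfloor1/(8\gamma)\rfloor-2\ge1/(16\gamma)$, we have $M(m-1)\ge B_0$.

The table $\mathcal Y_F$ consists of:

- the base $\mathcal B(W)$;
- the $2\nu$ patterns $[-S]$, with $S$ in one of the two families;
- for each $a\in[M]$, the *key* $[-(\{3\}\cup S_a\cup F_a)]$.

It has at most $n$ patterns.

**Test vectors.** For a *position* $(a,j)\in[M]\times J$, place mass $2\gamma$ on $[-S_a^1]$, on $[-S_a^2]$, and on each $[-\{i\}]$ with $i\in J\setminus\{j\}$. The total is $2\gamma(m+1)\le1/4$. The generated vector $\mu=\mu^{a,j}$ does not depend on $F$. It has $d_i=-2\gamma$ on $S_a\cup(J\setminus\{j\})$ and $d_i=0$ elsewhere.

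**Claim 1.** *If $j\notin F_a$, then $\mu^{(k)}$ is generated by a load on $\mathcal Y_F$ for every $k\in W\setminus F_a$. There are at least $K/4$ such channels.*

*Proof.* Place mass $2\gamma$ on key $a$, on $[+\{3,k\}]$, and on each $[-\{i\}]$ with $i\in J\setminus(F_a\cup\{j,k\})$. The total is at most $2\gamma(m+1)$. The contributions to $d_3$ cancel, and $d_k=2\gamma$. Every other $d_i$ equals $d_i(\mu)$. Finally, $|W\setminus F_a|\ge|W|/2\ge K/4$. ∎

**Claim 2.** *If $j\in F_a$, then $G(\mathcal Y_F,\mu)\le205^2/(2\gamma)$.*

*Proof.* Let $I=A\setminus S_a$, which has size $u$, and define the linear function
$$f=d_3-d_j-\frac{100}u\sum_{i\in I}d_i.$$
For each $k\in W\setminus\{j\}$, we check that $d_k\le f$ on every pattern.

- On plain patterns both sides vanish.
- On $[+\{3,k'\}]$ we have $d_k=\mathbb 1\{k'=k\}\le1-\mathbb 1\{k'=j\}=f$.
- On a negative pattern other than a key, $d_3=0$, so $d_k\le0\le f$.
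- On key $a$ we have $d_3=d_j=-1$, so $d_k\le0=f$.
- On a key $a'\ne a$, (5) gives $|S_{a'}\cap I|\ge u/100$, so $d_k\le0\le f$.

By linearity, $d_k\le f$ on $P(\mathcal Y_F)$. Also, $d_k\le0$ on $P(\mathcal Y_F)$ for $k\in A$.

Let $\lambda\in\mathrm{Alt}(P(\mathcal Y_F),\mu)$ and $x_i=|\lambda_i-\mu_i|$. Some $k\ge2$ has $\lambda_k\ge\frac12+\gamma$. If $k\in\{2,3,j\}$, then $x_k\ge\gamma$. If $k\in A$, then $\lambda_2\ge\lambda_k$, so $x_2\ge\gamma$. Otherwise $\gamma\le x_2+f(\lambda)$, while $f(\mu)=0$. In all cases,
$$\gamma\le103x_2+x_3+x_j+\frac{100}u\sum_{i\in I}x_i.$$
These coefficients sum to 205, and every channel involved has gap $\gamma$. Apply Lemma 5. ∎

*Proof of Theorem 2.* We may assume that the ratio is finite. Each policy then has regret $O(\log T)$ on the $\gamma$-separated instances of every table assigned to it.

(a) There are more labelings than summaries, so two labelings $F\ne F'$ share a summary, and hence a policy. After swapping them if necessary, some position has $j\in F_a\setminus F'_a$. Apply Claim 1 to $F'$. Lemma 6 then bounds the coefficient of $\log T$ at $\mu^{a,j}$ below by $K/(280\gamma)$. By Claim 2, $G(\mathcal Y_F,\mu^{a,j})=O(1/\gamma)$. The ratio is $\Omega(K)$.

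(b) Regret is nonnegative, so the $O(\log T)$ property holds for each seed of positive probability. Draw $F$ uniformly, and let $Z$ consist of the seed and the summary. Call $(a,j)$ *lost* if $j\in F_a$ but $j\notin F'_a$ for some labeling $F'$ with the same summary under this seed. Let $\pi$ be the probability that a uniformly random position is lost.

We have $j\in F_a$ exactly when $(a,j)$ is lost or every labeling compatible with $Z$ contains it. So $Z$ and the set of lost positions determine $F$. Subadditivity of entropy and concavity of $h$ give
$$\varepsilon M(m-1)\le H(F)-B\le H(F\mid Z)\le Mm\,h(\pi).$$
Since $m\ge2$ and $h(\pi)\le2\sqrt\pi$, we get $\pi\ge\varepsilon^2/16$.

Hence, for some fixed $F$ and $(a,j)$, the position is lost with probability at least $\varepsilon^2/16$ over the seed. For each such seed, the argument of (a) applies to $(\mathcal Y_F,\mu^{a,j})$. Averaging over seeds gives ratio $\Omega(\varepsilon^2K)$. ∎

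### D. Proof of Theorem 3

Put $\zeta=(\log n)/r$. Let $\overline{\mathcal Y}$ be the set of all $z\in\{0,1\}^K$ that agree, on each set of at most $r$ channels, with some pattern of $\mathcal Y$. It contains $\mathcal Y$ and is determined by the order-$r$ summary. Let $Q=P(\overline{\mathcal Y})$.

**Lemma 7.** *Every point of $Q$ is within $\ell_\infty$ distance $\zeta$ of $P(\mathcal Y)$.*

*Proof.* By convexity it suffices to treat $z\in\overline{\mathcal Y}$. Let $w$ be a distribution on the channels, and put $D_w(y)=\sum_kw_k\mathbb 1\{y_k\ne z_k\}$. Draw $r$ channels independently from $w$. Some $y\in\mathcal Y$ agrees with $z$ on all of them, so
$$1\le\sum_{y\in\mathcal Y}(1-D_w(y))^r\le n\exp\big(-r\min_yD_w(y)\big).$$
Thus $\min_yD_w(y)\le\zeta$ for every $w$. By the minimax theorem, some distribution on $\mathcal Y$ has $\mathbb P(y_k\ne z_k)\le\zeta$ for all $k$. Its mean is the required point. ∎

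An approximating point need not be an alternative to $\mu$. The next lemma repairs this.

**Lemma 8.** *There is an absolute constant $c_1$ with the following property. If $(\mathcal Y,\mu)$ is regular and $\zeta\le1/32$, then for each $\lambda\in\mathrm{Alt}(Q,\mu)$ some $\tilde\lambda\in\mathrm{Alt}(P(\mathcal Y),\mu)$ satisfies*
$$\mathrm{kl}(\mu_j,\tilde\lambda_j)\le c_1\big(\mathrm{kl}(\mu_j,\lambda_j)+\zeta^2\big)\quad\text{for all }j.$$

*Proof.* Choose $k\ne k^*$ with $\lambda_k\ge\mu^*$, and $\lambda'\in P(\mathcal Y)$ within $\zeta$ of $\lambda$. Using (3), set
$$\tilde\lambda=(1-16\zeta)\lambda'+4\zeta\mu+12\zeta\,v^k(s).$$
Some $s$ with $|s-\mu^*|\le1/12$ makes $\tilde\lambda_{k^*}=\mu^*$. Since $\mu_k\ge1/4$ and $\mu^*\le3/4$,
$$\tilde\lambda_k\ge(1-16\zeta)\mu^*-\zeta+\zeta+12\zeta\ge\mu^*.$$
So $\tilde\lambda\in\mathrm{Alt}(P(\mathcal Y),\mu)$. For every $j$, the bounds $\mu_j,1-\mu_j\ge1/4$ give
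$$\tilde\lambda_j\ge\lambda_j/2,\qquad1-\tilde\lambda_j\ge(1-\lambda_j)/2.$$
We also have $|\tilde\lambda_j-\lambda_j|\le17\zeta$.

If $|\lambda_j-\mu_j|\ge1/8$, then $\mathrm{kl}(\mu_j,\lambda_j)\ge1/32$, while $\mathrm{kl}(\mu_j,\tilde\lambda_j)\le\mathrm{kl}(\mu_j,\lambda_j)+\log2$. Otherwise $\tilde\lambda_j\in[1/16,15/16]$, and (1) gives
$$\mathrm{kl}(\mu_j,\tilde\lambda_j)\le18(\tilde\lambda_j-\mu_j)^2\le18\,\mathrm{kl}(\mu_j,\lambda_j)+36(17\zeta)^2.$$
Both cases give the stated bound. ∎

*Proof of the upper bound in Theorem 3.* Use the repeating version of Algorithm 1 with $Q$. By (4), it suffices to bound $G(Q,\mu)/G$, where $G=G(\mathcal Y,\mu)$. If $\zeta\ge\gamma$, Lemma 4 gives $60K$. Assume then that $\zeta<\gamma\le1/50$.

If $G>\gamma/(4c_1\zeta^2)$, then $G(Q,\mu)\le K/(2\gamma)\le2c_1K(\zeta/\gamma)^2G$.

Otherwise, take $\eta$ feasible for $P(\mathcal Y)$ with cost at most $2G$. Then $\sum_j\eta_j\le2G/\gamma\le1/(2c_1\zeta^2)$. By Lemma 8, every $\lambda\in\mathrm{Alt}(Q,\mu)$ satisfies
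$$1\le c_1\sum_{j\ne k^*}\eta_j\,\mathrm{kl}(\mu_j,\lambda_j)+\tfrac12.$$
So $2c_1\eta$ is feasible for $Q$, and $G(Q,\mu)\le4c_1G$. ∎

*Proof of the lower bound in Theorem 3.* We hide one pattern from the summary. That pattern allows a set of helper channels to rise slightly, and a second group of patterns converts this rise into room to raise any channel of $W$.

**Parameters.** Let $u$ be the power of two in $(K/4,K/2]$. Take a set $I\subseteq\{5,\dots,K\}$ of $u$ helpers, and let $W=\{5,\dots,K\}\setminus I$. Then $|W|\ge K/4$ and $r<u/2$.

Let $q$ be the least power of two that is at least $\max\{4,8/\zeta\}$. Let $g$ be the least power of two that is at least $\max\{1,16\gamma q\}$. Since $\log n>8$ and $16\gamma<1$, we have $g\le q\le u$. Moreover,
$$g\le512\max\{1,\gamma/\zeta\},\qquad\beta:=2\gamma q/g\le1/8.\tag{6}$$

**Two tables with the same summary.** A uniformly random subset of $I$ of size $u/q$ avoids a given set of at most $r$ channels with probability at least
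$$(1-2/q)^r\ge e^{-4r/q}\ge n^{-1/2}.$$
Draw $\lceil u\sqrt n\rceil$ such subsets independently. The probability that some set of at most $r$ helpers meets all of them is at most $2^ue^{-u}<1$. Fix an outcome where this does not happen, and add the parts of a partition of $I$ into $q$ equal parts. Call the resulting family $\mathcal S$. Let $\mathcal U$ be a partition of $I$ into $g$ equal parts. Define
$$\mathcal Y=\mathcal B(W)\cup\{[-(\{4\}\cup S)]:S\in\mathcal S\}\cup\{[-(\{3\}\cup U)]:U\in\mathcal U\},$$
$$\mathcal Y'=\mathcal Y\cup\{[-\{4\}]\}.$$
Since $n\ge K^2$, we have $|\mathcal Y'|\le3K+2+u\sqrt n\le n$. On any set of at most $r$ channels, $[-\{4\}]$ agrees with $[-(\{4\}\cup S)]$ for an $S\in\mathcal S$ avoiding that set. The two tables therefore have the same order-$r$ summary.

**Regret with the summary.** For each part $S$ of the $q$-part partition, place mass $\beta/q$ on $[-(\{4\}\cup S)]$. The generated vector $\mu$ has $d_4=-\beta$, $d_i=-2\gamma/g$ for $i\in I$, and $d_i=0$ elsewhere.

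For $k\in W$, consider the following load on $\mathcal Y'$:

- mass $\beta$ on $[-\{4\}]$;
- mass $2\gamma/g$ on each $[-(\{3\}\cup U)]$, $U\in\mathcal U$;
- mass $2\gamma$ on $[+\{3,k\}]$.

Its total is $\beta+4\gamma\le1/4$, and it generates $\mu^{(k)}$. By Lemma 6, an order-$r$ scheme with finite ratio has coefficient at least $K/(280\gamma)$ at $\mu$.

**Regret with the table.** Define
$$f=d_3+\frac gq\,d_4-\frac gu\sum_{i\in I}d_i.$$
This function equals 1 on the patterns $[+\{3,k\}]$ and 0 on all other patterns of $\mathcal Y$. Hence $f(\mu)=0$, and $d_k\le f$ on $P(\mathcal Y)$ for all $k\in W$. Also, $d_k\le0$ on $P(\mathcal Y)$ for $k\in I\cup\{4\}$.

Let $\lambda\in\mathrm{Alt}(P(\mathcal Y),\mu)$ and $x_i=|\lambda_i-\mu_i|$. As in Claim 2, we have $x_2\ge\gamma$, or $x_3\ge\gamma$, or $x_2+f(\lambda)\ge\gamma$. In all cases,
$$\gamma\le(3+g)x_2+x_3+\frac gq\,x_4+\frac gu\sum_{i\in I}x_i.$$
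The gaps are $\Delta_2=\Delta_3=\gamma$, $\Delta_4=\gamma+\beta\le3\gamma q/g$, and $\Delta_i\le3\gamma$ on $I$. Lemma 5 applies with $V\le9g\sqrt\gamma$ and gives $G(\mathcal Y,\mu)\le41g^2/\gamma$.

The ratio is therefore $\Omega(K/g^2)$, which by (6) is $\Omega(K\min\{1,\zeta/\gamma\}^2)$. Finally, $(\mathcal Y',\mu)$ is also $\gamma$-separated, and $G(\mathcal Y',\mu)\le K/(2\gamma)$ by Lemma 4. So the ratio is also at least $1/140$. The two bounds together prove the claim. ∎

## V. Conclusions and Future Work

On regular instances, binary correlation can reduce the coefficient of $\log T$ in AoI regret by a factor of order $K$, and by no more. For $K\ll n=2^{o(K)}$, guaranteeing a loss factor of $o(K)$ takes essentially as many bits as the table itself. In the range of Theorem 3, pseudo-rewards begin to improve the worst case at order $(\log n)/\gamma$, and the loss then falls quadratically in the order.

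For constant gaps, our bounds place the required summary length only between $\Omega(n)$ and $nK$ bits. The results are also asymptotic in $T$, and we have not optimized the absolute constants. The length needed at constant gaps, and the value of a summary at a fixed horizon, remain open.

## Appendix

**Algorithm 1: Estimate, Test, Commit**

**Input:** A compact set $Q\subseteq[0,1]^K$. Write $Q_b=\{\lambda\in Q:\max_{k\ne b}\lambda_k\ge\lambda_b\}$.

For $i=1,2,\dots$, run an epoch of $T_i=2^{2^i}$ slots with fresh data and $L=\log T_i$. End the epoch when its slots run out.

1. Use every channel $\lceil\sqrt L\rceil$ times. Let $\hat\mu$ be the empirical means, and let $b$ maximize $\hat\mu_b$.
2. Choose $\eta\in[L^{-1/2},L^{1/8}]^K$ to minimize $\sum_k\eta_k(\hat\mu_b-\hat\mu_k)$, subject to $\sum_k\eta_k\mathrm{kl}(\hat\mu_k,\lambda_k)\ge3$ for all $\lambda\in Q_b$. If no such $\eta$ exists, go to Step 5.
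3. Use each channel $k$ a further $\tau_k=\lceil\eta_kL\rceil$ times. Let $\bar\mu$ be the empirical means of these new samples.
4. If $\sum_k\tau_k\mathrm{kl}(\bar\mu_k,\lambda_k)\ge2L$ for all $\lambda\in Q_b$, commit to channel $b$ for the rest of the epoch.
5. Otherwise, run UCB1 from scratch for the rest of the epoch. For each fixed $\mu$, its ordinary regret is $O(L)$ [18].
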